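# Computing the Regularized Cauchy Estimator of Mean and Covariance Matrix: A Universal Newton Rate in the Convex Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether the regularized Cauchy estimator of Sun, Babu, and Palomar can be computed at a rate that is the same for all samples, dimensions, and targets. Let $\alpha$ and $\gamma$ be the parameters that shrink the covariance matrix and the mean. We first show that the plain and accelerated majorization-minimization algorithms have no such rate. For $\gamma\ge\alpha>0$, we then give an undamped Newton iteration with an explicit starting point. Whenever the estimator exists, the largest relative error of the sample weights satisfies $e_0<1$ and $e_{k+1}\le e_k^2$ from the first step on. This bound is sharp for the iteration in every dimension. The instance enters the bound on the number of steps only through the logarithm of an initial ratio, and the step length certifies both existence and accuracy. The same recursion is obtained for the Student's t-estimator with more than one degree of freedom and for the shrinkage Tyler's estimator, when they exist. For $\alpha>\gamma$ and a loss with compact sublevel sets, at most $N+1$ runs on $N$ samples come within $(\alpha-\gamma)\log(N+1)$ of the global minimum, up to a chosen tolerance.**

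***Index Terms*—Majorization-minimization, Newton's method, quadratic convergence, robust estimation, shrinkage.**

## I. Introduction

Array processing and portfolio design often call for a mean and a covariance matrix to be estimated from a few heavy-tailed observations. Tyler's estimator [2] and the Student's t maximum likelihood estimator (MLE) [3] cope with the tails by reweighting the observations, and shrinkage makes such estimators usable with small samples [4]–[6]. In general they have no closed form. They are computed iteratively, usually many times over a grid of tuning parameters.

Sun, Babu, and Palomar [1] introduced a joint estimator that shrinks the Cauchy MLE toward a covariance target with strength $\alpha$ and toward a mean target with strength $\gamma$. They gave conditions for existence, proved uniqueness for $\gamma\ge\alpha$, and derived majorization-minimization (MM) algorithms. In their experiments, the iteration count of plain MM grows about linearly with the dimension. An accelerated version hardly reacts to the dimension, but its count first falls and then rises as the shrinkage increases. This suggests a question: is there an iteration for this estimator whose error recursion involves neither the dimension, nor the tuning parameters, nor the data?

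The available guarantees for related estimators are of other kinds. Convergence from every starting point is known for a safeguarded partial Newton method [7] and for reweighting under geodesically convex penalties [8]. Linear rates are known for Tyler's iteration on random elliptical samples [9], and for its regularized form when the shrinkage exceeds a data-dependent level [10]. For Tyler's unregularized equation, there is a strongly polynomial algorithm [11], as well as a box-constrained Newton method [12] whose bound multiplies a log-condition number by factors that grow with the size and the accuracy.

This paper answers the question for $\gamma\ge\alpha>0$. We hold the weight of the covariance target fixed and apply Newton's method to the reciprocals of the other weights. Whenever the estimator exists, the largest relative error of the weights obeys
$$e_{k+1}\le e_k^2,\qquad k=0,1,2,\dots,$$
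from an explicit start with $e_0<1$. No line search, sampling model, or general position assumption is needed. An iteration has the same order of cost as an MM iteration when the sample size is at most proportional to the dimension.

Several ingredients are classical. The augmented samples come from [3], [13]. The objective in the weights is a variant of Barthe's [14], and monotone equations for the weights of M-estimators appear in [15]. Newton's method is known to converge monotonically for concave order-preserving systems [16]. The closest results that we know concern power control, where such an iteration converges globally and superlinearly [17], and strongly connected positive polynomial systems, where it gains at least one bit per step after a threshold [18]. Self-concordance [19] gives absolute constants and an existence test, but only once the Newton decrement is small. To our knowledge, the global recursion above is new. It comes from pairing concavity with a second inequality in the opposite direction.

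Section II reduces the estimator to its weights and bounds the speed of MM. Section III proves a general result on Newton's method, and Section IV derives the algorithms. Section V discusses sharpness and the iteration counts of [1]. Section VI concludes.

*Notation:* Inequalities, products, and quotients of vectors are entrywise, and $\preceq$ is the positive semidefinite order. The set $\mathbb R^n_{++}$ consists of the vectors with positive entries. Such a vector is given an extra entry with index $0$ and value $1$ unless stated otherwise. Logarithms are natural unless a base is shown. All results refer to exact arithmetic.

## II. The Regularized Cauchy Estimator

### A. Problem Formulation

Let $x_1,\dots,x_N\in\mathbb R^K$ be the samples, and let $t\in\mathbb R^K$ and $T\succ0$ be the targets. Write $q(z)=(z-\mu)^TR^{-1}(z-\mu)$. The estimator $(\hat\mu,\hat R)$ of [1] minimizes
$$L(\mu,R)=\Big(\frac N2+\alpha\Big)\log\det R+\frac{K+1}2\sum_{i=1}^N\log(1+q(x_i))+\alpha K\log\mathrm{Tr}(R^{-1}T)+\gamma\log(1+q(t))\tag{1}$$
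over $\mu\in\mathbb R^K$ and $R\succ0$. Dividing by $N/2+\alpha$ gives
$$\ell(\mu,R)=\log\det R+p_0\log\mathrm{Tr}(R^{-1}T)+\sum_{i=1}^np_i\log(1+q(z_i)).\tag{2}$$
The points $z_i$ are the samples, each with mass $p_i=(K+1)/(N+2\alpha)$, together with $t$, which has mass $2\gamma/(N+2\alpha)$ and is omitted if $\gamma=0$. With $\rho=N/(N+2\alpha)$, we have $p_0=(1-\rho)K$ and
$$\zeta\triangleq\sum_{i=0}^np_i-K=\frac{N+2\gamma}{N+2\alpha}.$$
Hence $\gamma\ge\alpha$ means $\zeta\ge1$.

It is convenient to allow arbitrary masses in (2). Except in Section IV-B, we assume throughout that $p_i>0$, that $0<p_0<K$, that $\zeta>0$, and that the points are not all equal. For (1), the conditions on the masses amount to $\alpha>0$.

By Theorem 2 and Lemma 5 of [1], the loss (1) has compact sublevel sets if
$$\sum_{i:\,z_i\in H}p_i<\dim(H)+\zeta\tag{3}$$
for every affine subspace $H$ with $0\le\dim(H)<K$. Our results for $\zeta\ge1$ do not assume (3).

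### B. Reduction to the Weights

For $w\in\mathbb R^n_{++}$, define
$$W=\sum_{i=1}^nw_i,\qquad\mu_w=\frac1W\sum_{i=1}^nw_iz_i,\qquad C_w=T+\sum_{i=1}^nw_i(z_i-\mu_w)(z_i-\mu_w)^T,$$
$$R_w=\frac\zeta WC_w,\qquad d_{ij}=(z_i-\mu_w)^TC_w^{-1}(z_j-\mu_w),\qquad\theta_i(w)=\frac\zeta W+d_{ii}.$$
The function
$$f(w)=\log\det C_w+\zeta\log W-\sum_{i=1}^np_i\log w_i$$
has partial derivatives $\theta_i(w)-p_i/w_i$. Its stationary points therefore solve
$$w_i\theta_i(w)=p_i,\qquad i=1,\dots,n.\tag{4}$$

We also use $\bar z_i=[z_i;1]$, $A_i=\bar z_i\bar z_i^T$, $A_0=\mathrm{diag}(T,0)$, and
$$\Sigma_w=\sum_{j=0}^nw_jA_j=\begin{bmatrix}C_w+W\mu_w\mu_w^T&W\mu_w\\W\mu_w^T&W\end{bmatrix}.\tag{5}$$
Block elimination gives
$$\det\Sigma_w=W\det C_w,\qquad\bar z_i^T\Sigma_w^{-1}\bar z_j=\frac1W+d_{ij}.\tag{6}$$
It also shows that the first $K$ entries of $\Sigma_w^{-1}\bar z_i$ are $C_w^{-1}(z_i-\mu_w)$.

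**Proposition 1:** The following statements hold.

(i) There is a constant $c$ such that $\inf\ell=\inf f+c$ and $\ell(\mu_w,R_w)\le f(w)+c$ for all $w$.

(ii) The map $w\mapsto(\mu_w,R_w)$ is a bijection from the solutions of (4) to the stationary points of $\ell$. Every solution satisfies $w_i\le p_i\mathrm{Tr}(R_w^{-1}T)/p_0$.

(iii) If $\zeta\ge1$, then $f$ is convex in $\log w$, and every stationary point of $\ell$ is a global minimizer.

(iv) If $\ell$ has compact sublevel sets, so does $f$.

*Proof:* See Appendix A. ∎

### C. Speed of Majorization-Minimization

The asymptotic convergence factor of a fixed-point iteration is the spectral radius of its Jacobian at the solution. The next bounds hold for every sample.

**Proposition 2:** Let $\gamma\ge\alpha>0$ and suppose that the estimator exists.

(i) The factor of plain MM [1, Algorithm 1] is at least $1-\zeta/K$.

(ii) If $\gamma=\alpha$, the factor of accelerated MM [1, Algorithms 3 and 4] is at least
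$$\frac{K\bar p}{K+1-\bar p},\qquad\bar p=\max\Big\{1-\rho,\ \frac{\rho(K+1)}N\Big\}.\tag{7}$$

*Proof:* See Appendix B. ∎

The bound (7) tends to one under strong shrinkage, and also when $N+2\alpha$ decreases to $K+1$. Thus neither algorithm has a uniform linear rate.

## III. A Universal Bound for Newton's Method

We begin by showing that, when the weights change, the relative change of an inverse quadratic form lies between a harmonic and an arithmetic mean with the same coefficients. The two inequalities are matrix forms of the Dirichlet and Thomson principles for electrical networks.

**Lemma 3:** Let $B_0,\dots,B_n\succeq0$ have a positive definite sum, and let $b_1,\dots,b_n$ be nonzero vectors. For $w\in\mathbb R^n_{++}$, put
$$M_w=\sum_{j=0}^nw_jB_j,\quad y_i=M_w^{-1}b_i,\quad\theta_i(w)=b_i^Ty_i,\quad P_{ij}=\frac{w_j\,y_i^TB_jy_i}{\theta_i(w)}.$$
Then $P_{ij}\ge0$ and $\sum_{j=0}^nP_{ij}=1$, and every $w'\in\mathbb R^n_{++}$ satisfies
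$$\Big(\sum_{j=0}^nP_{ij}\frac{w_j'}{w_j}\Big)^{-1}\le\frac{\theta_i(w')}{\theta_i(w)}\le\sum_{j=0}^nP_{ij}\frac{w_j}{w_j'}.\tag{8}$$

*Proof:* The rows sum to one because $y_i^TM_wy_i=\theta_i(w)$. By the Cauchy–Schwarz inequality,
$$\theta_i(w)^2=(b_i^Ty_i)^2\le\theta_i(w')\,y_i^TM_{w'}y_i,$$
which is the left inequality. With $y_i'=M_{w'}^{-1}b_i$, a second application gives
$$\theta_i(w')^2=\Big(\sum_jw_j\,y_i^TB_jy_i'\Big)^2\le\Big(\sum_j\frac{w_j^2}{w_j'}\,y_i^TB_jy_i\Big)\,\theta_i(w'),$$
which is the right inequality. ∎

Now let $\Psi:\mathbb R^n_{++}\to\mathbb R^n_{++}$ be differentiable. Suppose that for each $u$ there is a nonnegative $n\times(n+1)$ matrix $P$, with columns indexed by $0,\dots,n$ and unit row sums, that has two properties.

**(C1)** For all $v\in\mathbb R^n_{++}$ and all $i$,
$$\frac1{(P(u/v))_i}\le\frac{\Psi_i(v)}{\Psi_i(u)}\le(P(v/u))_i.$$

**(C2)** From every index $i$, a path of positive entries of $P$ leads to the index $0$.

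In the setting of Lemma 3, both $\Psi_i(u)=\theta_i(1/u)/p_i$ and $\Psi_i(w)=p_i/\theta_i(w)$ satisfy (C1).

Call $u$ *admissible* if $\Psi(u)\le u$, and write $s_i=\Psi_i(u)/u_i$. Since (C1) is tight at $v=u$, we have $u_j\,\partial_j\Psi_i(u)=\Psi_i(u)P_{ij}$. The Newton step for the equation $u=\Psi(u)$ is therefore
$$u_i^+=u_i\xi_i,\qquad\text{where}\quad\xi_i=s_i(P\xi)_i\ \ (1\le i\le n),\quad\xi_0=1.\tag{9}$$

**Theorem 4:** Assume (C1) and (C2), and let $u$ be admissible.

(i) The system (9) has a unique solution. The vector $u^+$ is admissible, and $0<u^+\le\Psi(u)\le u$.

(ii) The map $\Psi$ has at most one fixed point $u^\star$. If it has one, then $u^\star\le u^+$, and the error $e(u)=\max_i(1-u_i^\star/u_i)\in[0,1)$ satisfies
$$e(u^+)\le e(u)^2.$$

(iii) Let $\Delta=\max_i u_i/u_i^+-1$. If $\Delta<1$, then the fixed point exists and $e(u)\le\Delta$. Whenever it exists, $\Delta\le e(u)/(1-e(u))$.

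*Proof:* See Appendix C. ∎

Part (i) and the ordering in (ii) are the usual consequences of the upper bound in (C1). The squaring and the existence test come from the lower bound. The proof compares $\xi$ with an explicit vector instead of estimating the norm of an inverse Jacobian, which is why no condition number appears.

## IV. Algorithms

### A. The Case $\gamma\ge\alpha>0$

We apply Theorem 4 to (4) in the variables $u=1/w$. A weight vector is then admissible when $w_i\theta_i(w)\le p_i$ for all $i$. The covariance target supplies such a vector, since sufficiently small weights proportional to the masses are admissible.

---

**Algorithm 1: Monotone Newton Iteration** (tolerance $0<\epsilon<1$)

1) Set $p_+=\sum_{i=1}^np_i$, $m=\sum_{i=1}^np_iz_i/p_+$, and $D=\max_i(z_i-m)^TT^{-1}(z_i-m)$. Initialize
$$w_i=\frac{(K-p_0)\,p_i}{p_+D}.$$

2) Form the $n\times n$ matrix
$$Q_{ij}=w_iw_j\Big[\Big(\frac1W+d_{ij}\Big)^2+\frac{\zeta-1}{W^2}\Big],$$
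solve the linear system
$$p_i\delta_i-\sum_{j=1}^nQ_{ij}\delta_j=p_i-w_i\theta_i(w),\qquad i=1,\dots,n,\tag{10}$$
and replace each $w_i$ by $w_i/(1-\delta_i)$.

3) Let $\Delta=\max_i\delta_i/(1-\delta_i)$. If $\Delta^2\le\epsilon$, return $(\mu_w,R_w)$. Otherwise go to step 2.

---

**Theorem 5:** Let $\zeta\ge1$, which for (1) means $\gamma\ge\alpha>0$. Every step of Algorithm 1 is well defined, and the algorithm stops if and only if the estimator exists. In that case the estimator is unique. Let $w^\star$ be its weights, let $w^k$ be the $k$th iterate, and define
$$e_k=\max_i\Big(1-\frac{w_i^k}{w_i^\star}\Big),\qquad\kappa=\frac{p_+D\,\mathrm{Tr}(\hat R^{-1}T)}{p_0(K-p_0)}.$$

(i) The weights satisfy $w^k\le w^{k+1}\le w^\star$, and
$$e_{k+1}\le e_k^2,\qquad e_k\le(1-1/\kappa)^{2^k}.$$

(ii) The corresponding estimates $(\mu_k,R_k)$ satisfy
$$(1-e_k)\hat R\preceq R_k\preceq\frac{\hat R}{1-e_k},\qquad\|\hat R^{-1/2}(\mu_k-\hat\mu)\|_2\le\frac{e_k}{2(1-e_k)}.$$

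(iii) The algorithm stops after at most
$$\big\lceil\log_2\kappa+\log_2\log(4/\epsilon)\big\rceil\tag{11}$$
steps, and the returned iterate has error at most $\epsilon$.

*Proof:* See Appendix D. ∎

The algorithm does not need to know $\kappa$. Its existence test is also simple: if one step fails to double any weight, the estimator exists. A step costs $O((N+K)^3)$ operations, against $O(K^3+NK^2)$ for a direct MM step. The two are of the same order when $N=O(K)$, while the MM step is cheaper when $N\gg K$.

Admissibility also gives warm starts for tuning. For (1) it reads
$$w_i\Big[\frac{N+2\gamma}W+(N+2\alpha)d_{ii}\Big]\le(N+2\alpha)p_i,$$
and the right side, which is $K+1$ or $2\gamma$, does not depend on $\alpha$. Admissible weights thus remain admissible when $\alpha$ decreases. For fixed $\gamma$, a grid in $(0,\gamma]$ can be traversed downward, with each run started from the previous output. The recursion $e_{k+1}\le e_k^2$ holds in every run for which the estimator exists.

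### B. Student's t and Shrinkage Tyler's Estimators

Two related problems fit the same framework. The first is (2) with $p_0=0$ and $\zeta>1$. It covers (1) with $\alpha=0<\gamma$. With $n=N$ and $p_i=(K+\nu)/N$, it also covers the Student's t MLE with $\nu=\zeta>1$ degrees of freedom, whose scatter matrix is $\hat R/\nu$. The second is the shrinkage Tyler's equation [4]–[6],
$$S=(1-\rho)T+\frac{\rho K}N\sum_{i=1}^N\frac{x_ix_i^T}{x_i^TS^{-1}x_i},\qquad0<\rho<1.\tag{12}$$

**Corollary 6:** In each of the following cases, Newton's method satisfies $e_{k+1}\le e_k^2$ and $e_0\le1-1/\kappa$, with the error defined as in Theorem 4.

(i) Let $p_0=0$ and $\zeta>1$. Suppose that the points affinely span $\mathbb R^K$ and that a minimizer exists. Omit $T$ from $C_w$ and $\Sigma_w$, and take
$$\Psi_i(w)=\frac{p_i}{\zeta-1+\bar z_i^T\Sigma_w^{-1}\bar z_i},\qquad w_i^0=\frac{p_i}{\zeta-1},\qquad\kappa=\frac\zeta{\zeta-1}\max_i(1+\hat q_i),$$
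where $\hat q_i$ is $q(z_i)$ at the minimizer. The minimizer is $(\mu_{w^\star},R_{w^\star})$.

(ii) Suppose that all $x_i\ne0$ and that (12) has a solution $\hat S\succ0$. With $S_u=(1-\rho)T+\sum_ix_ix_i^T/u_i$, take
$$\Psi_i(u)=\frac N{\rho K}x_i^TS_u^{-1}x_i,\qquad u_i^0=\frac{N\,x_i^TT^{-1}x_i}{\rho(1-\rho)K},\qquad\kappa=\frac{\lambda_{\max}(T^{-1}\hat S)}{1-\rho}.$$
Then $\hat S=S_{u^\star}$.

*Proof:* For (i), use Lemma 3 with $B_0=\mathrm{diag}(0,1)$, $B_j=\mathrm{diag}(A_j,0)$, and $b_i=[\bar z_i;\sqrt{\zeta-1}]$. For (ii), use $B_0=(1-\rho)T$, $B_j=x_jx_j^T$, and $b_i=x_i$. In both cases $P_{i0}>0$, and the starting vector bounds $\Psi$ from above, so Theorem 4 applies. It remains to identify the fixed points.

In (i), put $w_i^\star=p_i/[\zeta(1+\hat q_i)]$. Stationarity says that $\hat\mu=\mu_{w^\star}$ and $\hat R=\zeta C_{w^\star}$. Multiplying the latter by $\hat R^{-1}$ and taking the trace gives $K=\sum_ip_i-\zeta W^\star$, so $W^\star=1$. By (6), $\Psi(w^\star)=w^\star$, and $\max_iw_i^0/w_i^\star=\kappa$.

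In (ii), the fixed point is $u_i^\star=Nx_i^T\hat S^{-1}x_i/(\rho K)$, and $u_i^0/u_i^\star\le\kappa$. ∎

### C. The Case $\alpha>\gamma$

For $\zeta<1$, the entries of $Q$ may be negative and Theorem 5 does not apply. In this range, [1] proves that MM approaches the set of stationary points, with no bound on the excess loss. Algorithm 1 yields such a bound, because adding the missing mass $\eta=1-\zeta$ to any one point produces a problem with $\zeta=1$.

**Theorem 7:** Let $\alpha>\gamma\ge0$, and suppose that $L$ has compact sublevel sets, as it does under (3). For each $j=1,\dots,n$, run Algorithm 1 with $p_j$ replaced by $p_j+\eta$ and $\zeta$ replaced by $1$. Every run stops. If $w$ is the output with the smallest value of the original $f$, then, with $R_w$ formed from the original $\zeta$,
$$L(\mu_w,R_w)\le\min L+(\alpha-\gamma)\log n+\Big(\frac N2+\alpha\Big)(K+1)\log\frac1{1-\epsilon}.$$

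*Proof:* The objective of run $j$ is
$$f_j(w)=f(w)+\eta\log(W/w_j)\ge f(w).$$
By Proposition 1(iv), it attains its minimum, so the run stops by Theorem 5. Its output $w^{(j)}$ lies between $1-\epsilon$ times the minimizer and the minimizer. The term $\log\det\Sigma_w$ of $f_j$ is nondecreasing in $w$, and the modified masses of the points sum to $K+1-p_0$. Hence
$$f(w^{(j)})\le f_j(w^{(j)})\le\min f_j+(K+1)\log\frac1{1-\epsilon}.$$
At a minimizer of $f$, some weight $w_j$ is at least $W/n$. For that index, $\min f_j\le\min f+\eta\log n$. The claim follows from Proposition 1(i) and $(N/2+\alpha)\eta=\alpha-\gamma$. ∎

Each run obeys (11) with its own value of $\kappa$. Since MM does not increase the loss, it can be started from the selected point without losing the guarantee.

## V. Sharpness and Comparison

The constant in the recursion cannot be lowered in any dimension.

**Proposition 8:** Let $N=1$ and $T=I$, and let $x_1=-t$ be a unit vector. Take $\gamma=(K+1)/2$ and $(K-1)/2<\alpha\le\gamma$. From any admissible start with equal weights, the iteration of Algorithm 1 satisfies
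$$e_{k+1}=\frac K{1+2\alpha}\,e_k^2.$$

*Proof:* Let $c=K/(1+2\alpha)<1$. The two masses have a common value $p$, with $p-\zeta/2=c/2$. By symmetry the weights stay equal, say to $1/u$, and then $\theta_i=\zeta u/2+u/(u+2)$. The iteration is thus Newton's method for $cu/2-u/(u+2)=0$, whose positive root is $u^\star=2(1-c)/c$. Direct calculation gives
$$u^+=\frac{2u^2}{c(u+2)^2-4},\qquad1-\frac{u^\star}{u^+}=c\Big(1-\frac{u^\star}u\Big)^2.\qquad∎$$

Every $u\ge u^\star$ is admissible in this example, and $c\to1$ as $\alpha$ decreases to $(K-1)/2$. The bound $e^2$ is therefore approached at every error level $e\in(0,1)$.

We report no new simulations, but Proposition 2 can be compared with Table II of [1], where $K=100$, $N=120$, and $\gamma=\alpha$. The third column below is the number of steps in which the factor (7) reduces an error by $10^{-5}$.

| $\rho$ | Bound (7) | Steps at that factor | Accelerated MM, average in [1] |
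|---|---|---|---|
| 0.2 | 0.798 | 51.1 | 57.9 |
| 0.5 | 0.498 | 16.5 | 24.1 |
| 0.8 | 0.671 | 28.9 | 34.8 |

The comparison is only indicative, since [1] stops on absolute changes of the iterates. Still, the bound reproduces the observed shape. It is set by the mass of the mean target for small $\rho$, and by the mass of a single sample for large $\rho$. In contrast, (11) guarantees a certified error of $10^{-16}$ within 26 steps on every instance with $\gamma\ge\alpha>0$ and $\kappa\le10^6$.

## VI. Conclusion

For $\gamma\ge\alpha>0$, the regularized Cauchy estimator, when it exists, can be computed by a Newton iteration that at least squares the relative error of the weights at every step. The recursion is the same for all instances, its constant is sharp, and the step length certifies existence and accuracy. A companion iteration covers $\alpha=0<\gamma$ for affinely spanning points. For $\alpha>\gamma$ we obtained only an additive guarantee on the loss, assuming compact sublevel sets. The unregularized case $\alpha=\gamma=0$ is not covered.

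## Appendix

### A. Proof for Proposition 1

For $v_0,\dots,v_n>0$, with $v_0$ free, define
$$G(\mu,R,v)=\log\det R+v_0\mathrm{Tr}(R^{-1}T)+\sum_{i=1}^nv_i(1+q(z_i))-\sum_{i=0}^np_i\log v_i.$$
For fixed $(\mu,R)$, the only stationary point in $v$ is the minimizer
$$v_0=\frac{p_0}{\mathrm{Tr}(R^{-1}T)},\qquad v_i=\frac{p_i}{1+q(z_i)},\tag{13}$$
where $G$ equals $\ell(\mu,R)$ plus a constant.

Now substitute $v_0=\sigma$ and $v_i=\sigma w_i$. Then
$$G=\log\det R+\sigma\big[\mathrm{Tr}(R^{-1}C_w)+Wq(\mu_w)+W\big]-(K+\zeta)\log\sigma-\sum_{i=1}^np_i\log w_i.$$
For fixed $w$, solve successively for $\mu$, $R$, and $\sigma$. The only stationary point is the minimizer
$$\mu=\mu_w,\qquad R=\sigma C_w,\qquad\sigma=\zeta/W,\tag{14}$$
where $G$ equals $f(w)$ plus a constant. This proves (i).

By the chain rule, the stationary points of $G$ correspond bijectively to those of $\ell$ through (13), and to those of $f$ through (14). At such a point, (13) gives $w_i=v_i/v_0\le p_i\mathrm{Tr}(R^{-1}T)/p_0$. This proves (ii).

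By (6),
$$f=\log\det\Sigma_w+(\zeta-1)\log W-\sum_{i=1}^np_i\log w_i.$$
The Cauchy–Binet formula shows that $\det\Sigma_w$ is a polynomial in $w$ with nonnegative coefficients, as is $W$. The logarithm of such a polynomial is convex in $\log w$. Together with (i) and (ii), this gives (iii).

If $f(w)$ is bounded above, then by (i) the pair $(\mu_w,R_w)$ stays in a compact set. Uniformly over that set, $G\to\infty$ when any $v_i$ tends to $0$ or $\infty$. Hence the vector $v$ given by (14), and with it $w$, stays in a compact subset of the open orthant. This proves (iv).

### B. Proof for Proposition 2

(i) Write $x=(\mu,R)$, and let $v(x)$ be given by (13). Plain MM maps $x$ to the minimizer $\mathcal M(x)$ of $G(\cdot,v(x))$. At the estimator, differentiate the identities
$$\nabla_xG(\mathcal M(x),v(x))=0,\qquad\nabla\ell(x)=\nabla_xG(x,v(x)).$$
This gives $\mathcal M'=I-\mathcal G^{-1}\mathcal H$, where $\mathcal G\succ0$ is the Hessian of $G(\cdot,v)$ and $\mathcal H$ is that of $\ell$.

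Along the curve $(\hat\mu,e^a\hat R)$, the second derivative of $G$ at $a=0$ is $K$, by (14). That of $\ell$ is
$$\sum_{i=1}^n\frac{p_i\,q(z_i)}{(1+q(z_i))^2}\le\sum_{i=1}^nv_i=\zeta.$$
Both gradients vanish, so these numbers are the values of $\mathcal G$ and $\mathcal H$ on the tangent vector. Hence $\mathcal G^{-1}\mathcal H$ has an eigenvalue at most $\zeta/K$.

(ii) Here $\zeta=1$ and $\sum_{j=0}^np_j=K+1$. Up to a normalization of scale, accelerated MM is the homogeneous map
$$F(\Sigma)=\sum_{j=0}^n\frac{p_jA_j}{\mathrm{Tr}(\Sigma^{-1}A_j)}.$$
By (4) and (6), $w_j^\star\mathrm{Tr}(\Sigma_{w^\star}^{-1}A_j)=p_j$ for $j\ge1$. Summation gives the same identity for $j=0$, so $F$ fixes $\Sigma_{w^\star}$.

Apply a congruence that turns $\Sigma_{w^\star}$ into $I$, and put $E_j=A_j/\mathrm{Tr}(A_j)$ in the new coordinates. Then
$$\sum_jp_jE_j=I,\qquad F'(I)X=\sum_jp_j\mathrm{Tr}(E_jX)E_j.$$
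This operator is self-adjoint and fixes $I$. The Jacobian of the normalized iteration is therefore similar to its restriction to the traceless matrices.

Fix $i\ge1$, and let $X=E_i-I/(K+1)$ and $\beta=K/(K+1)$. Since $E_i$ is a projection of rank one, $\mathrm{Tr}(X^2)=\mathrm{Tr}(E_iX)=\beta$. Also $\sum_{j\ne i}p_j\mathrm{Tr}(E_jX)=-p_i\beta$. The Cauchy–Schwarz inequality bounds the Rayleigh quotient by
$$\frac1\beta\sum_jp_j\mathrm{Tr}(E_jX)^2\ge\beta\Big(p_i+\frac{p_i^2}{K+1-p_i}\Big)=\frac{Kp_i}{K+1-p_i}.$$
The largest mass of a point is $\bar p$, which gives (7).

### C. Proof for Theorem 4

Let $J=(s_iP_{ij})_{i,j\ge1}$. Since $0<s_i\le1$, condition (C2) implies that every row sum of $J^n$ is less than one. Hence $(I-J)^{-1}=\sum_{k\ge0}J^k$ exists and is entrywise nonnegative. The system (9) has a unique solution, which is positive by (C2). We also obtain a comparison principle for vectors $\phi$ with $\phi_0=1$:
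$$\phi_i\ge s_i(P\phi)_i\ \text{ for all }i\ge1\quad\Longrightarrow\quad\phi\ge\xi.\tag{15}$$
The same holds with both inequalities reversed.

(i) Taking $\phi=\mathbf 1$ gives $\xi\le\mathbf 1$. Thus $\xi_i=s_i(P\xi)_i\le s_i$, that is, $u^+\le\Psi(u)$. By the upper bound in (C1),
$$\Psi_i(u^+)\le u_is_i(P\xi)_i=u_i^+.$$

(ii) Suppose that $v\le\Psi(v)$. The upper bound in (C1) gives $v_i/u_i\le s_i(P(v/u))_i$, so $v/u\le\xi$ by comparison. We have shown that
$$v\le\Psi(v)\quad\Longrightarrow\quad v\le u^+\le u.\tag{16}$$
A fixed point can play either role in (16), so there is at most one, and it lies below $u^+$.

Let $r=u/u^\star$ and $\bar r=\max_ir_i\ge1$, so that $e(u)=1-1/\bar r$. The lower bound in (C1), with $v=u^\star$, reads
$$(Pr)_i\ge s_ir_i.\tag{17}$$
Define
$$\phi_j=\frac{2\bar r-r_j}{2\bar r-1},\qquad j=0,\dots,n.$$
Then $\phi_0=1$, and (17) yields
$$\begin{aligned}(2\bar r-1)\big[\phi_i-s_i(P\phi)_i\big]&=2\bar r(1-s_i)-r_i+s_i(Pr)_i\\&\ge(1-s_i)\big[2\bar r-(1+s_i)r_i\big]\ge0.\end{aligned}$$
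By (15), $\xi\le\phi$. Therefore
$$\frac{u_i^+}{u_i^\star}=r_i\xi_i\le\frac{r_i(2\bar r-r_i)}{2\bar r-1}\le\frac{\bar r^2}{2\bar r-1},$$
and
$$e(u^+)\le1-\frac{2\bar r-1}{\bar r^2}=e(u)^2.$$

(iii) Let $\Delta<1$, so that $\min_i\xi_i=1/(1+\Delta)>1/2$. Put
$$b=\frac{1+\Delta}{1-\Delta},\qquad h_j=1+b(1-\xi_j),\qquad v=u/h.$$
Then $h_0=1$, $1\le h_j\le1/(1-\Delta)$, and $2b\xi_i\ge1+b$. From $(P\xi)_i=\xi_i/s_i$ and $1+1/s_i\ge2$, we get
$$s_ih_i-(Ph)_i=(1-s_i)\Big[b\xi_i\Big(1+\frac1{s_i}\Big)-(1+b)\Big]\ge0.$$
The lower bound in (C1) now gives
$$\Psi_i(v)\ge\frac{s_iu_i}{(Ph)_i}\ge\frac{u_i}{h_i}=v_i.$$

By (i) and (16), the Newton iterates $u^k$ started at $u$ decrease and stay above $v$. Since $u^{k+1}\le\Psi(u^k)\le u^k$, their limit is a fixed point. It satisfies $u^\star\ge v\ge(1-\Delta)u$, so $e(u)\le\Delta$.

Finally, whenever $u^\star$ exists, $u^+\ge u^\star$ gives $1+\Delta\le1/(1-e(u))$.

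### D. Proof for Theorem 5

Apply Lemma 3 in dimension $K+2$ with
$$B_0=\mathrm{diag}(A_0,0),\qquad B_j=\mathrm{diag}(A_j,1),\qquad b_i=[\bar z_i;\sqrt{\zeta-1}].$$
Then $M_w=\mathrm{diag}(\Sigma_w,W)$. By (6), the function $\theta_i$ of the lemma is that of (4), and
$$w_i\theta_iP_{ij}=Q_{ij}\quad(j\ge1),\qquad\theta_iP_{i0}=(z_i-\mu_w)^TC_w^{-1}TC_w^{-1}(z_i-\mu_w).$$
Thus $\Psi_i(u)=\theta_i(1/u)/p_i$ satisfies (C1).

If $z_i\ne\mu_w$, then $P_{i0}>0$. If $z_i=\mu_w$, then $Q_{ij}=\zeta w_iw_j/W^2>0$ for every $j\ge1$, and some $z_j$ differs from $\mu_w$. This proves (C2).

Here $s_i=w_i\theta_i/p_i$. Multiplying (9) by $p_i$ and setting $\delta_i=1-\xi_i$ gives (10). Algorithm 1 therefore performs the steps (9), and its $\Delta$ is that of Theorem 4.

Write the starting point as $w_i^0=\lambda p_i$, with $\lambda=(K-p_0)/(p_+D)$. There $\mu_w=m$ and $C_w\succeq T$, so
$$s_i=\frac\zeta{p_+}+\lambda d_{ii}\le\frac{\zeta+K-p_0}{p_+}=1.$$
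The start is admissible, and all steps are well defined.

If the algorithm stops, then $\Delta<1$, and the estimator exists by Theorem 4(iii) and Proposition 1. Conversely, suppose that it exists. It is unique by Theorem 4(ii) and Proposition 1(ii). The latter also gives
$$\frac{w_i^\star}{w_i^0}\le\frac{\mathrm{Tr}(\hat R^{-1}T)}{p_0\lambda}=\kappa.$$
Hence $\kappa\ge1$ and $e_0\le1-1/\kappa$, and (i) follows from Theorem 4.

For (ii), write $w=w^k$ and $e=e_k$. From $(1-e)w^\star\le w\le w^\star$, we get
$$(1-e)\Sigma_{w^\star}\preceq\Sigma_w\preceq\Sigma_{w^\star}.\tag{18}$$
These inequalities pass to the corner entry $W$ and to the Schur complement $C_w$. This proves the bounds on $R_k=\zeta C_w/W$.

Translate the points so that $\hat\mu=0$, which makes $\Sigma_{w^\star}$ block diagonal. By (18), the matrix
$$\Sigma_{w^\star}^{-1/2}\Sigma_w\Sigma_{w^\star}^{-1/2}-(1-e/2)I$$
has spectral norm at most $e/2$. By (5), its off-diagonal block is $\sqrt\zeta\,(W/W^\star)\hat R^{-1/2}\mu_w$. Since $\zeta\ge1$ and $W/W^\star\ge1-e$, the bound on the mean follows.

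For (iii), let $k+1$ be the integer (11). Then
$$e_k\le\exp(-2^k/\kappa)\le\sqrt\epsilon/2.$$
By Theorem 4(iii), the step from $w^k$ has $\Delta\le\sqrt\epsilon$, so the algorithm has stopped by step $k+1$. Whenever it stops, parts (ii) and (iii) of Theorem 4 bound the error of the returned iterate by $\Delta^2\le\epsilon$.

## References

[1] Y. Sun, P. Babu, and D. P. Palomar, "Regularized robust estimation of mean and covariance matrix under heavy-tailed distributions," *IEEE Trans. Signal Process.*, vol. 63, no. 12, 2015.

[2] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, no. 1, 1987.

[3] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *Ann. Statist.*, vol. 19, no. 4, 1991.

[4] F. Pascal, Y. Chitour, and Y. Quek, "Generalized robust shrinkage estimator and its application to STAP detection problem," *IEEE Trans. Signal Process.*, vol. 62, no. 21, 2014.

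[5] Y. Sun, P. Babu, and D. P. Palomar, "Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms," *IEEE Trans. Signal Process.*, vol. 62, no. 19, 2014.

[6] E. Ollila and D. E. Tyler, "Regularized M-estimators of scatter matrix," *IEEE Trans. Signal Process.*, vol. 62, no. 22, 2014.

[7] L. Dümbgen, K. Nordhausen, and H. Schuhmacher, "New algorithms for M-estimation of multivariate scatter and location," *J. Multivar. Anal.*, vol. 144, 2016.

[8] M. Yi and D. E. Tyler, "Robust regularized covariance matrix estimation: Well-posedness and convergent algorithm," arXiv:2603.27487, 2026.

[9] C. Franks and A. Moitra, "Rigorous guarantees for Tyler's M-estimator via quantum expansion," in *Proc. Conf. Learning Theory*, 2020.

[10] J. Goes, G. Lerman, and B. Nadler, "Robust sparse covariance estimation by thresholding Tyler's M-estimator," *Ann. Statist.*, vol. 48, no. 1, 2020.

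[11] D. Dadush and A. Ramachandran, "Strongly polynomial frame scaling to high precision," arXiv:2402.04799, 2024.

[12] A. Jambulapati, J. Li, and K. Tian, "Radial isotropic position via an implicit Newton's method," arXiv:2504.05687, 2025.

[13] J. T. Kent, D. E. Tyler, and Y. Vardi, "A curious likelihood identity for the multivariate t-distribution," *Commun. Statist. Simul. Comput.*, vol. 23, no. 2, 1994.

[14] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[15] R. Couillet, F. Pascal, and J. W. Silverstein, "Robust estimates of covariance matrices in the large dimensional regime," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[16] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[17] H. Boche and M. Schubert, "A superlinearly and globally convergent algorithm for power control and resource allocation with general interference functions," *IEEE/ACM Trans. Netw.*, vol. 16, no. 2, 2008.

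[18] J. Esparza, S. Kiefer, and M. Luttenberger, "Computing the least fixed point of positive polynomial systems," *SIAM J. Comput.*, vol. 39, no. 6, 2010.

[19] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
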